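# MAXIMUM LIKELIHOOD FOR THE DIRICHLET PROCESS WEIGHT VIA RANDOM PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

We consider binomial observations whose success probabilities are sampled from a Dirichlet process with unknown weight $c$ and known nonatomic shape. Liu (1996) showed that the maximum likelihood estimate of $c$ equates the prior and posterior means of the number of clusters, and he expressed the observed and expected Fisher information through variances of that number. This paper gives a short proof directly from the definition of the process. One finite computation replaces the process by a random permutation, after which the likelihood is a ratio of two finite sums. The proof needs no posterior theorem for the process, Pólya urn, partition formula or limit of finite models. Liu's formulas for the predictive density and for the posterior number of clusters follow from the same computation. An example shows that the normal equation can fail when the shape has atoms, in which case cycles must be counted instead of distinct values.

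*AMS subject classifications.* Primary 62G05; secondary 60C05, 62C12.

*Key words and phrases.* Dirichlet process, empirical Bayes, Fisher information, random permutation.

**1. Introduction.** In a nonparametric hierarchical model, each observation has its own parameter, and the parameters come from an unknown distribution $F$. When $F$ is given the Dirichlet process prior of Ferguson (1973), the weight of that prior governs how many distinct parameters are to be expected. One would therefore like to estimate the weight from the data.

Let $H$ be a probability measure on $[0,1]$, called the *shape*, and let $c>0$ be the *weight*. We write $F\sim\mathscr D(cH)$ if the masses that $F$ gives to the sets $B_1,\dots,B_k$ of any finite Borel partition are jointly Dirichlet with parameters $cH(B_1),\dots,cH(B_k)$. A set with parameter zero receives mass zero. The model has three levels:

1. $F\sim\mathscr D(cH)$, with $H$ known.
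2. Conditionally on $F$, the coordinates of $\mathbf z=(\zeta_1,\dots,\zeta_n)$ are independent with law $F$.
3. Conditionally on $F$ and $\mathbf z$, the coordinates of $\mathbf y=(y_1,\dots,y_n)$ are independent, with $y_i\sim\mathrm{Bin}(l_i,\zeta_i)$ and $l_i$ known.

Only $\mathbf y$ is observed. Let $N=N(\mathbf z)$ be the number of distinct $\zeta_i$. The main theorem of Liu (1996), his Theorem 4, says that $\mathscr E(N\mid\mathbf y)=\mathscr E(N)$ at the maximum likelihood estimate of $c$, and it gives the Fisher information for $\log c$ there. It is stated for a beta shape and extended to general shapes in a remark. The estimate has since been taken up by McAuliffe, Blei and Jordan (2006) and by Kyung, Gill and Casella (2010).

Liu begins with the urn of Blackwell and MacQueen (1973) and expands the likelihood over set partitions by Lemma 2 of Lo (1984). He then finds the posterior law of $N$, differentiates, and recognizes the prior moments of $N$ from Korwar and Hollander (1973). Kyung, Gill and Casella follow the same route to the likelihood equation. A shorter proof can be assembled from known results. The likelihood ratio of two weights for $\mathbf z$ is exponential in $N$ [see Liu's Theorem 3 and Doss (2012)], so the incomplete-data identities of Sundberg (1974) and Louis (1982) apply. In both proofs, most of the work lies in the imported description of the law of $\mathbf z$.

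We obtain that law by a single finite check. Choose a random permutation and paint its cycles with independent draws from $H$. The probability that the resulting vector lies in prescribed sets of a partition factors at once into the corresponding Dirichlet moment.

The representation itself is classical. It is the permutation form of the sampling formula of Ewens (1972) and Antoniak (1974), familiar from the Chinese restaurant construction of Dubins and Pitman [see Aldous (1985)]. Closely related formulas, which express Dirichlet moments through cycles of permutations, appear in Kerov and Tsilevich (2001), Dello Schiavo (2019) and Dello Schiavo and Quattrocchi (2023). Our final differentiation is the standard one used by Sundberg and by Liu. We claim none of these ingredients. The contribution is the resulting proof of Liu's theorem, whose only inputs beyond elementary probability are the definition above and the Dirichlet integral.

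Section 2 gives the representation and the results that follow from it. Section 3 compares the proof with earlier ones and examines the hypotheses. The whole proof of the main theorem consists of the proof of Theorem 1 and the first proof in the Appendix.

**2. Some results on permutations and Dirichlet processes.** We write $\mathscr P$, $\mathscr E$ and $\mathrm{Var}$ for probability, mean and variance at weight $c$. Put $(x)_r=x(x+1)\cdots(x+r-1)$, with $(x)_0=1$ and $0^0=1$. Let $S_r$ be the set of permutations of $r$ objects, and let $K(\sigma)$ be the number of cycles of $\sigma$, fixed points included. Then

$$
\sum_{\sigma\in S_r}x^{K(\sigma)}=(x)_r. \tag{1}
$$

Indeed, the $r$th object either forms a cycle by itself or is inserted after one of the other $r-1$ objects in an existing cycle. Adding it therefore multiplies the sum by $x+r-1$.

THEOREM 1 (Painted cycles). *Let $H$ be any probability measure on $[0,1]$ and let $c>0$. Choose $\sigma\in S_n$ with probability $c^{K(\sigma)}/(c)_n$. Given $\sigma$, assign independent draws from $H$ to its cycles, and let $\zeta_i$ be the value of the cycle containing $i$. Then $\mathbf z$ has the same law as a sample of size $n$ from $F\sim\mathscr D(cH)$.*

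PROOF. Fix a Borel partition $B_1,\dots,B_k$, and split $\{1,\dots,n\}$ into groups $I_1,\dots,I_k$ of sizes $n_j\ge0$. Let $A$ be the event that $\zeta_i\in B_j$ for every $j$ and every $i\in I_j$. Under the Dirichlet process, the Dirichlet integral gives $A$ the probability

$$
\mathscr E\prod_j F(B_j)^{n_j}=\frac1{(c)_n}\prod_j\bigl(cH(B_j)\bigr)_{n_j}. \tag{2}
$$

Under painting, $A$ can occur only if each cycle stays within one group, that is, if $\sigma$ consists of one permutation $\sigma_j$ of each $I_j$. Given such a $\sigma$, the chance of $A$ is $\prod_jH(B_j)^{K(\sigma_j)}$. Hence $A$ has probability

$$
\frac1{(c)_n}\prod_j\ \sum_{\sigma_j\in S_{n_j}}\bigl(cH(B_j)\bigr)^{K(\sigma_j)},
$$

which equals (2) by (1). Every Borel rectangle in $[0,1]^n$ is a finite disjoint union of such events, for the partition generated by its sides. The two laws thus agree on rectangles, and so are equal. □

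From now on we generate $\mathbf z$ by painting, and then draw $\mathbf y$ from $\mathbf z$ by the binomial rule. By Theorem 1 this leaves the joint law of $(\mathbf z,\mathbf y)$ unchanged. Two facts are immediate from the construction.

(A) The weight enters only in the choice of $\sigma$. Hence $p_\sigma=\mathscr P(\mathbf y\mid\sigma)$ is free of $c$, and

$$
\mathscr P(\sigma,\mathbf y)=\frac{c^{K(\sigma)}p_\sigma}{(c)_n}. \tag{3}
$$

(B) If $H$ is nonatomic, the values of the cycles are almost surely distinct and lie in $(0,1)$. Hence $N=K(\sigma)$ almost surely, and every $p_\sigma$ is positive.

The next two results are Liu's Theorems 1 and 2, the first being a case of Lo's formula. They are not needed for the main theorem. For $C\subseteq\{1,\dots,n\}$ and $1\le m\le n$, put

$$
g(C)=\int\prod_{i\in C}x^{y_i}(1-x)^{l_i-y_i}\,H(dx),\qquad
\mathscr L_m(\mathbf y)=\frac1{(n-1)!}\sum_{|\mathbf P|=m}\ \prod_{C\in\mathbf P}(|C|-1)!\,g(C),
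$$

where $\mathbf P$ runs over the partitions of $\{1,\dots,n\}$ into $m$ nonempty blocks. For $H=\mathrm{Beta}(a,b)$,

$$
g(C)=B\Bigl(a+\sum_{i\in C}y_i,\ b+\sum_{i\in C}(l_i-y_i)\Bigr)\Big/B(a,b).
$$

THEOREM 2 (Predictive density). *For every shape $H$ and every $c>0$,*

$$
\mathscr P(\mathbf y)=\frac{(n-1)!}{(c)_n}\prod_{i=1}^n\binom{l_i}{y_i}\sum_{m=1}^n c^m\mathscr L_m(\mathbf y).
$$

PROOF. Since the cycles are painted independently, $p_\sigma=\prod_i\binom{l_i}{y_i}\prod_Cg(C)$, with $C$ running over the cycles of $\sigma$. A block $C$ can be arranged into a cycle in $(|C|-1)!$ ways. Summing (3) over the permutations with $m$ cycles therefore gives the $m$th term of the formula. □

THEOREM 3 (Clustering). *If $H$ is nonatomic and $c>0$, then*

$$
\mathscr P(N=m\mid\mathbf y)=c^m\mathscr L_m(\mathbf y)\Big/\sum_{j=1}^nc^j\mathscr L_j(\mathbf y).
$$

PROOF. The $m$th term just computed is $\mathscr P(K=m,\mathbf y)$, and $K=N$ by (B). □

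We turn to the estimation of $c$. Let $d=\log c$ and $\ell(d)=\log\mathscr P(\mathbf y)$. The observed information is $\mathbf i_{\rm obs}(d)=-\ell''(d)$. The expected information $\mathbf i_{\rm exp}(d)$ is its mean over $\mathbf y$ at weight $e^d$. The following is Liu's theorem, and its proof is in the Appendix.

THEOREM 4 (MLE). *Let $H$ be nonatomic, for example $\mathrm{Beta}(a,b)$. For every $c\in(0,\infty)$ and every $\mathbf y$,*

$$
\ell'(d)=\mathscr E(N\mid\mathbf y)-\mathscr E(N),
$$

$$
\mathbf i_{\rm obs}(d)=\mathrm{Var}(N)-\mathrm{Var}(N\mid\mathbf y),\qquad
\mathbf i_{\rm exp}(d)=\mathrm{Var}\{\mathscr E(N\mid\mathbf y)\}.
$$

*In particular, at any maximum likelihood estimate $\hat c\in(0,\infty)$, both information formulas hold and*

$$
\mathscr E(N\mid\mathbf y)=\mathscr E(N).
$$

The endpoints cause no difficulty. As $c\to0$ the law of $\sigma$ concentrates on the $n$-cycles, and as $c\to\infty$ it concentrates on the identity. The same is true of its posterior law, because all $p_\sigma$ are positive. If these two limiting models are admitted, $N$ is constant in each. The normal equation then holds trivially, and both information formulas become $0=0$ in the limit.

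**3. Comparisons and complements.**

3.1. *Permutations and earlier proofs.* Theorem 1 takes the place of the urn and of Lo's lemma in Liu's argument. Neither the partition expansion nor the explicit posterior law of $N$ enters the proof of Theorem 4. The moment formulas of Korwar and Hollander are not needed either, since by (1) the prior is handled by the same calculation as the posterior.

The shorter route described in Section 1 ends with the same differentiation as ours, and the saving comes before that step. That route needs the law of $\mathbf z$, or its likelihood ratio, for which the usual derivations are as follows.

- One proves Ferguson's posterior theorem, deduces the urn, and multiplies its conditional laws, which are partly continuous and partly atomic.
- One starts from (2) and passes to the limit along increasingly fine partitions, as in Green (2010), Section 2.4.
- One establishes the stick-breaking representation and sums over the infinitely many labelings of the clusters, as in Miller (2019).

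The proof of Theorem 1 starts where the second derivation starts, but it finishes on the fixed partition, because (1) makes the comparison exact. The only posterior distribution we use is on the finite set $S_n$.

3.2. *Shapes with atoms.* Nonatomicity was used only in (B). For arbitrary $H$ and any $\mathbf y$ of positive probability, the proof of Theorem 4 gives the same identities with the number of cycles $K$ in place of $N$. Liu's extension to general shapes needs either this replacement or the assumption that $H$ is nonatomic, as the next result shows. It is proved in the Appendix.

PROPOSITION 1 (Atoms). *Let $n=3$, $l_1=l_2=l_3=1$, $H=\frac34\delta_0+\frac14\delta_1$ and $\mathbf y=(1,1,0)$. The likelihood has the unique maximizer $\hat c=2+2\sqrt3$, and $\mathscr E(N\mid\mathbf y)>\mathscr E(N)$ there.*

REMARK. Theorem 4 does not assert that $\hat c$ is interior or unique; see Kyung, Gill and Casella (2010) on both questions. For nonatomic $H$, (3) shows that the likelihood is a weighted average of the finitely many positive numbers $p_\sigma$. Thus $\ell$ is bounded on the real line, and the concavity asserted in Section 3.2 of Liu (1996) holds only when $\ell$ is constant. For instance, with $H$ uniform, $n=2$ and $y_i=l_i=1$, the likelihood is $(c/4+1/3)/(c+1)$, which is strictly decreasing. Concavity plays no part in Theorem 4.

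## APPENDIX

PROOF OF THEOREM 4. Summing (3) over $\sigma\in S_n$ and applying (1) to the denominator gives

$$
\ell(d)=\log\sum_\sigma p_\sigma e^{dK(\sigma)}-\log\sum_\sigma e^{dK(\sigma)}.
$$

For constants $w_\sigma\ge0$, not all zero, the first two derivatives of $\log\sum_\sigma w_\sigma e^{dK(\sigma)}$ are the mean and variance of $K$ under probabilities proportional to $w_\sigma e^{dK(\sigma)}$. With $w_\sigma=1$ these probabilities are the prior law of $\sigma$. With $w_\sigma=p_\sigma$ they are its posterior law, by (3). Since $K=N$ by (B),

$$
\ell'(d)=\mathscr E(N\mid\mathbf y)-\mathscr E(N),\qquad
-\ell''(d)=\mathrm{Var}(N)-\mathrm{Var}(N\mid\mathbf y).
$$

Averaging the second identity over $\mathbf y$ gives $\mathbf i_{\rm exp}(d)=\mathrm{Var}\{\mathscr E(N\mid\mathbf y)\}$, by the law of total variance. Finally, $\ell'$ vanishes at any finite maximizer. □

PROOF OF PROPOSITION 1. Here $\mathbf z=\mathbf y$ almost surely, so (2) gives

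$$
\mathscr P(\mathbf y)=\frac{(c/4)_2\,(3c/4)_1}{(c)_3}=\frac{3c(c+4)}{64(c+1)(c+2)}.
$$

The derivative in $c$ has the sign of $8+4c-c^2$, which identifies $\hat c$. We have $\mathscr E(N\mid\mathbf y)=2$. A priori, $N\le2$ almost surely and $\mathscr P(N=1)>0$, so $\mathscr E(N)<2$. □
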